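# HYPERPLANES AND VAPNIK–CHERVONENKIS CLASSES OF LOWER INDEX

Claude

*Autonomous unpublished manuscript*

For every $d\ge1$, the hyperplanes of $\mathbb R^{d+1}$ form a VC class of index $d+1$. We prove that finitely many unions, intersections and complements never produce this class from classes of index at most $d$. The case $d=2$ answers a question of Smoktunowicz. The proof extends her theorem on linear combinations of indicators from chains to classes of arbitrary index. We also show that if a fixed number $k$ of classes of index at most $d$ is used, then on suitable grids the absolute sum of the coefficients grows at least like a power of the number of points, with an exponent independent of $k$. For lines the exponent is $1/4$, up to logarithmic factors, where factorization norms give $1/6$.

**Notations and definitions.** We follow the notation of [17]. Thus $\chi_A$, $\#A$ and $A'$ are the indicator, the cardinality and the complement of a set $A$. All families of sets are assumed non-empty unless they are auxiliary. The families $\mathcal F'$, $\mathcal F\wedge\mathcal G$ and $\mathcal F\vee\mathcal G$ consist of the sets $A'$, $A\cap B$ and $A\cup B$, respectively, with $A\in\mathcal F$, $B\in\mathcal G$. We write $\mathcal F\wedge X=\{A\cap X:A\in\mathcal F\}$ and $[n]=\{1,\dots,n\}$.

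The *growth function* and the *index* of $\mathcal F$ are
$$\pi_{\mathcal F}(m)=\max\{\#(\mathcal F\wedge X):\#X\le m\},\qquad \mathrm{vc}(\mathcal F)=\sup\{m:\pi_{\mathcal F}(m)=2^m\}.$$
A *VC class* is a family of finite index. A *chain* is a family totally ordered by inclusion, and a *$k$-chain* is a family $\mathcal F_1\wedge\dots\wedge\mathcal F_k$ in which every $\mathcal F_i$ is a chain.

By $\mathcal B(\mathcal F_1,\dots,\mathcal F_k)$ we denote the union, over all choices of $A_i\in\mathcal F_i$, of the algebras generated by $A_1,\dots,A_k$. It contains $\mathcal F_1\wedge\dots\wedge\mathcal F_k$.

For real functions on a finite set $J$ we use the standard scalar product $\langle f,g\rangle$ and its norm $\|f\|_2$. Given a family $\mathcal G$, put
$$\|f\|_{\mathcal G}=\inf\Big\{\sum_i|\lambda_i| : f=\sum_i\lambda_i\chi_{B_i\cap J},\ B_i\in\mathcal G\Big\},$$
with $\inf\emptyset=\infty$. If this quantity is finite, then for every $g$,
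$$|\langle f,g\rangle|\le\|f\|_{\mathcal G}\,\max_{B\in\mathcal G}|\langle\chi_{B\cap J},g\rangle|. \tag{1}$$

A hyperplane in $\mathbb R^{d+1}$ is *non-vertical* if it has an equation $y=c_0+c_1x_1+\dots+c_dx_d$. We set
$$J_{p,n}=\{(t,t^2,\dots,t^d,y):t\in[p],\ y\in[n]\}\subset\mathbb R^{d+1}.$$
The points with a given value of $t$ form a *column*. A non-vertical hyperplane meets each column at most once. For $d=1$ the set $J_{p,n}$ is the grid $[p]\times[n]$.

**Introduction.** The operations $'$, $\wedge$, $\vee$ preserve VC classes, so one may hope to build every VC class from simple ones. Kwapień [12] asked whether chains suffice. Hoffmann-Jørgensen, Su and Taylor [11] asked for less: given a VC class $\mathcal F$, are there a $k$-chain $\mathcal G$ and a number $r$ such that $\|\chi_{A\cap J}\|_{\mathcal G}\le r$ for all $A\in\mathcal F$ and all finite $J$?

Smoktunowicz [17] answered both questions in the negative. Her theorem says that if $\mathcal G$ is a $k$-chain in the plane, $p>rk$, and $n$ is large in terms of $p$ and $k$, then the inequality fails for some line on the $p\times n$ grid. She deduced that lines cannot be obtained from classes of index 1, and ended with the following problem:

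Does some class of index 3 fail to be obtainable from classes of index 2 by finitely many operations $\wedge,\vee$? In particular, do the planes in $\mathbb R^3$ form such a class?

Later work bears mainly on index 1. The incidence bounds for boxes in [3] give another reason why lines cannot be built from chains. The strongest lower bound for $r$ that we know of comes from the factorization norm $\gamma_2$. On $N$ points, the incidence matrix of a $k$-chain has norm at most $(C\log N)^k$ (see [15]). The largest norm of an incidence matrix of lines is of order $N^{1/6}$ (see [5], [2], and [19, Theorem 1.4 and Section 1.4]). Comparing the two gives $r\ge cN^{1/6}/(C\log N)^k$ on suitable sets, and this comparison cannot give a larger exponent. It relies on the small norm of chains, a property which classes of index 2 need not have.

Related infinite hierarchies are known in communication complexity [4], [9]. There the building blocks are restricted to integer inner products or to stable families, and consecutive values of the index are not separated.

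We solve Smoktunowicz's problem in every dimension. Theorem 1 extends her theorem to arbitrary Boolean combinations of $k$ classes of index at most $d$. Her condition $p>rk$ becomes $p>rkd$, which is optimal for non-vertical hyperplanes and integer $r$. The theorem also covers classes of any index whose growth function is $o(m^{d+1})$.

Theorem 2 gives, for classes of index at most $d$ and suitable grids of $N$ points, the bound
$$r\ge \frac{N^{1/(2d^3+2d)}}{(C\log N)^{2k+3}},\qquad C=C(d).$$
In the original setting of lines and $k$-chains this raises the exponent from $1/6$ to $1/4$.

We shall use four known results. In the first three, $\mathrm{vc}(\mathcal F)\le v$, where $v\ge1$.

(A) (Sauer [16].) $\pi_{\mathcal F}(m)\le(m+1)^v$.

(B) (Haussler [10].) If $X$ is finite and $0<\varepsilon\le1$, there is $\mathcal N\subset\mathcal F\wedge X$ with $\#\mathcal N\le e(v+1)(2e/\varepsilon)^v$ such that each member of $\mathcal F\wedge X$ differs from some member of $\mathcal N$ in at most $\varepsilon\#X$ points.

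(C) (Assouad's bound on the dual index [1], combined with (A).) The algebra generated by $w$ members of $\mathcal F$ has at most $(w+1)^{2^{v+1}}$ atoms.

(D) (Szemerédi and Trotter [18] for $d=1$, Elekes and Tóth [8] for $d\ge2$; see also [13, Theorems 1–3].) There are $\beta\in(0,1)$ and $C_0$, depending only on $d$, with the following property. Let $U\subset\mathbb R^{d+1}$ have $u$ points and let $t\ge1$. Consider the hyperplanes $H$ such that $\#(H\cap U)\ge t$ and no $(d-1)$-dimensional flat in $H$ contains more than $\beta\,\#(H\cap U)$ points of $U$. Their number is at most
$$C_0\big(u^{d+1}t^{-d-2}+u^dt^{-d}\big).$$

**Deriving hyperplanes from classes of lower index.** Fix $d\ge1$. Hyperplanes cut out every subset of $d+1$ affinely independent points of $\mathbb R^{d+1}$. On the other hand, among $d+2$ points of a hyperplane, one lies in the affine hull of the others. So the class $\mathcal H_{d+1}$ of all hyperplanes in $\mathbb R^{d+1}$ has index $d+1$.

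THEOREM 1. *Let $\mathcal F_1,\dots,\mathcal F_k$ be families of subsets of $\mathbb R^{d+1}$ and let $\mathcal G=\mathcal B(\mathcal F_1,\dots,\mathcal F_k)$. Let $r\ge1$ and let $p>rkd$ be an integer. Assume one of the following:*

(a) *$\mathrm{vc}(\mathcal F_i)\le d$ for all $i$, and $n\ge p^{Ck}$, where $C$ is a suitable constant depending only on $d$;*

(b) *$\pi_{\mathcal F_i}(m)=o(m^{d+1})$ as $m\to\infty$ for all $i$, and $n$ is sufficiently large in terms of $p$, $k$, $d$ and these growth functions.*

*Then, for $J=J_{p,n}$, some non-vertical hyperplane $H$ satisfies*
$$\|\chi_{H\cap J}\|_{\mathcal G}\ge\frac p{kd}>r.$$

The idea of testing against differences $\chi_{\{a\}}-\chi_{\{a^*\}}$ of neighbouring points, after discarding exceptional lines by counting, comes from [17]. Our choice of neighbours is a crude form of the paths with low crossing number of [6]. Our count uses the random sampling method of Clarkson and Shor [7].

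Proof. Put $s=d+1$, $N=\#J=pn$ and $\gamma=2(4s)^sp^{s(s+1)/2}$. Choose an integer $m\ge2s$ such that
$$\gamma\sum_{i=1}^k\pi_{\mathcal F_i}(2m)<m^s. \tag{2}$$
In case (b) any large $m$ will do. In case (a) we take $m=3^dk\gamma+1$, which works by (A).

In both cases the $\mathcal F_i$ are VC classes. Let $v\ge1$ bound their indices, with $v=d$ in case (a), and put
$$w=e(v+1)(16em)^v,\qquad W=(w+1)^{k2^{v+1}}.$$
All we require of $n$ is that
$$n\ge\max(4mW,\ sp^d). \tag{3}$$
We have $p\ge2$ and $p>k$. Hence in case (a) both $m$ and $w+1$ are bounded by a power of $p$ whose exponent depends only on $d$, and (3) follows from $n\ge p^{Ck}$.

*Step 1: neighbours.* Apply (B) to each $\mathcal F_i$ with $X=J$ and $\varepsilon=1/(8m)$. This gives families $\mathcal N_i$ with at most $w$ members each. By (C), applied to each $i$ separately, the sets of $\mathcal N_1\cup\dots\cup\mathcal N_k$ cut $J$ into at most $W$ atoms.

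Arrange each column in a cycle so that its points from any one atom are consecutive, and let $a^*$ be the point following $a$. Then $a\mapsto a^*$ is a permutation of $J$ which preserves columns and has no fixed points. There are at most $pW$ points $a$ for which $a$ and $a^*$ lie in different atoms. For any set $A$ define
$$\partial A=\{a\in J:\chi_A(a)\ne\chi_A(a^*)\}.$$

Let $A\in\mathcal F_i$. Then $A\cap J$ agrees with a member of $\mathcal N_i$ outside a set $E$ of at most $N/(8m)$ points. If $a\in\partial A$, then $a\in E$, or $a^*\in E$, or $a$ and $a^*$ lie in different atoms. By (3),
$$\#\partial A\le\frac N{4m}+pW\le\frac N{2m}. \tag{4}$$

*Step 2: few $s$-element sets lie in a set $\partial A$.* Let $\mathcal T_i$ be the collection of $s$-element sets contained in $\partial A$ for some $A\in\mathcal F_i$. Let $X$ be a uniformly random $m$-element subset of $J$. The set $X\cap\partial A$ is determined by the trace of $A$ on $X\cup\{a^*:a\in X\}$. Therefore the family
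$$\mathcal D_X=\{X\cap\partial A:A\in\mathcal F_i\}$$
has at most $\pi_{\mathcal F_i}(2m)$ members.

Fix $T\in\mathcal T_i$ and $A\in\mathcal F_i$ with $T\subset\partial A$. Since $m\ge2s$,
$$\Pr(T\subset X)=\prod_{j=0}^{s-1}\frac{m-j}{N-j}\ge\Big(\frac m{2N}\Big)^s.$$
Conditionally on $T\subset X$, each other point belongs to $X$ with probability $(m-s)/(N-s)\le m/N$. By (4), the conditional probability that $X\cap\partial A=T$ is at least $1/2$. Thus $\Pr(T\in\mathcal D_X)\ge\frac12(m/(2N))^s$. Summing over $T$ gives
$$\#\mathcal T_i\le2(2N/m)^s\pi_{\mathcal F_i}(2m).$$
By (2),
$$\sum_{i=1}^k\#\mathcal T_i<\frac{2(2pn)^s}{\gamma}=\Big(\frac n{2s}\Big)^sp^{-d(d+1)/2}. \tag{5}$$

*Step 3: the choice of $H$.* Consider the hyperplanes $y=c_0+c_1x_1+\dots+c_dx_d$ with integer coefficients $1\le c_j\le n/(sp^j)$. The polynomial $\sum_jc_jt^j$ maps $[p]$ into $[n]$, so each of these hyperplanes meets every column exactly once. By (3), their number is at least
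$$\prod_{j=0}^d\frac n{2sp^j},$$
which equals the right side of (5).

Distinct polynomials of degree at most $d$ agree at no more than $d$ points. Hence an $s$-element subset of $J$ lies in at most one of these hyperplanes. By (5), one of them, say $H$, contains no member of $\mathcal T_1\cup\dots\cup\mathcal T_k$. For $K=H\cap J$ this means that
$$\#(K\cap\partial A)\le d\qquad\text{for all }A\in\mathcal F_1\cup\dots\cup\mathcal F_k. \tag{6}$$

*Step 4: the test function.* Let $g=\sum_{a\in K}(\chi_{\{a\}}-\chi_{\{a^*\}})$. For $a\in K$ the point $a^*$ is another point of the same column, so $a^*\notin K$. Hence $\langle\chi_K,g\rangle=p$.

If $B$ belongs to the algebra generated by $A_1,\dots,A_k$, where $A_i\in\mathcal F_i$, then $\partial B\subset\partial A_1\cup\dots\cup\partial A_k$. By (6),
$$|\langle\chi_{B\cap J},g\rangle|\le\#(K\cap\partial B)\le kd.$$
The assertion now follows from (1). ∎

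For integer $r$ the condition $p>rkd$ cannot be relaxed, even if only intersections are allowed.

PROPOSITION. *Let $r,k,p,n$ be positive integers with $p\le rkd$. There are classes $\mathcal F_1,\dots,\mathcal F_k$ of index at most $d$ such that, for every non-vertical hyperplane $H$, the set $H\cap J_{p,n}$ is a disjoint union of $r$ members of $\mathcal F_1\wedge\dots\wedge\mathcal F_k$.*

Proof. Partition $J_{p,n}$ into sets $D_{j,i}$, $j\in[r]$, $i\in[k]$, each a union of at most $d$ columns and possibly empty. Put $D_j=\bigcup_iD_{j,i}$ and
$$\mathcal F_i=\{(D_j\setminus D_{j,i})\cup E : j\in[r],\ E\subset D_{j,i},\ \#E\le d\}.$$
If $H$ is non-vertical, then $\#(H\cap D_{j,i})\le d$, and so
$$H\cap D_j=\bigcap_{i=1}^k\big((D_j\setminus D_{j,i})\cup(H\cap D_{j,i})\big)\in\mathcal F_1\wedge\dots\wedge\mathcal F_k.$$

It remains to bound the index. Suppose that $\#X=d+1$ and every subset of $X$ belongs to $\mathcal F_i\wedge X$. Then $X$ lies in a member of $\mathcal F_i$. So $X\subset D_j$ for some $j$, and there is a point $x\in X\setminus D_{j,i}$. Every member of $\mathcal F_i$ which meets $D_j$ contains $x$. Hence the non-empty set $X\setminus\{x\}$ is not in $\mathcal F_i\wedge X$, a contradiction. ∎

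COROLLARY. *For every $d\ge1$, the class $\mathcal H_{d+1}$ is not contained in any class obtained by finitely many operations $'$, $\wedge$, $\vee$ from classes of index at most $d$, or more generally from classes with growth function $o(m^{d+1})$. The same holds for the closed half-spaces of $\mathbb R^{d+1}$. In particular, the planes in $\mathbb R^3$ cannot be obtained from classes of index 2.*

Proof. A class so obtained lies in $\mathcal B(\mathcal F_1,\dots,\mathcal F_k)$, where each starting class is listed as many times as it occurs in the defining expression. Apply Theorem 1 with $r=1$. The statement on half-spaces follows because a hyperplane is the intersection of two of them. ∎

**Growth of the coefficients.** In terms of $N=\#J$, Theorem 1(a) gives a lower bound whose exponent is of order $1/k$. At the price of logarithmic factors, a different test function gives an exponent independent of $k$.

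THEOREM 2. *Let $q\ge2$ be an integer and let*
$$J=[q^{d^2}]^d\times[(d+1)q^{d^3+2d}]\subset\mathbb R^{d+1},$$
*so that $\#J=(d+1)q^{2d^3+2d}$. If $\mathcal F_1,\dots,\mathcal F_k$ have index at most $d$ and $\mathcal G=\mathcal B(\mathcal F_1,\dots,\mathcal F_k)$, then some non-vertical hyperplane $H$ satisfies*
$$\|\chi_{H\cap J}\|_{\mathcal G}\ge\frac q{(C\log q)^{2k+3}},$$
*where $C$ depends only on $d$.*

For $d=1$ the grid is $[q]\times[2q^3]$. A non-vertical line meets it in at most $q$ points, and singletons form a class of index 1. So on this grid, for fixed $k$, the bound is optimal up to a power of $\log q$.

We first decompose the members of $\mathcal G$. For $k=1$ this is the chaining decomposition used in discrepancy theory [14]. We iterate it inside each piece, as is done in multilevel range searching. The point is that the exponent $d$ in (ii) does not grow with $k$.

LEMMA. *Let $\mathcal G$ be as in Theorem 2, let $J$ be any set of $N\ge1$ points, and let $\Lambda=\lfloor\log_2N\rfloor+1$. There is $C_1=C_1(d)$ such that, with $Z=(C_1\Lambda)^k$, one can find families $\mathcal S_0,\dots,\mathcal S_{\Lambda-1}$ of subsets of $J$ satisfying:*

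(i) *$\#S\le2^{-l}N$ for $S\in\mathcal S_l$;*

(ii) *$\#\mathcal S_l\le Z2^{dl}$;*

(iii) *for every $B\in\mathcal G$, the function $\chi_{B\cap J}$ is a sum of at most $Z$ terms $\pm\chi_S$ with $S\in\bigcup_l\mathcal S_l$.*

Proof. Put $h=e(d+1)(2e)^d$ and $C_1=1+2^{d+1}h$. We use induction on $k$. For $k=0$ the only sets $B\cap J$ are $\emptyset$ and $J$. We take $\mathcal S_0=\{J\}$ and leave the other families empty.

Suppose that families $\mathcal S_l$ have been found for $\mathcal F_1,\dots,\mathcal F_{k-1}$, with the bound $Z_0=(C_1\Lambda)^{k-1}$. For each $l$ and each $S$ in the original family $\mathcal S_l$ we do the following.

Put $\mathcal N_l=\{\emptyset\}$. For $l<j\le\Lambda$ let $\mathcal N_j\subset\mathcal F_k\wedge S$ be given by (B) with $\varepsilon=2^{l-j}$, so that $\#\mathcal N_j\le h2^{d(j-l)}$. For $l\le j\le\Lambda$, each member of $\mathcal F_k\wedge S$ differs from a member of $\mathcal N_j$ in at most $2^{-j}N$ points. In particular $\mathcal N_\Lambda=\mathcal F_k\wedge S$, because $2^{-\Lambda}N<1$.

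For $l\le j<\Lambda$ and $E\in\mathcal N_{j+1}$, choose $\widehat E\in\mathcal N_j$ differing from $E$ in at most $2^{-j}N$ points. Add $E\setminus\widehat E$ and $\widehat E\setminus E$ to $\mathcal S_j$. By telescoping, for every $A\in\mathcal F_k$ the function $\chi_A\chi_S$ is a signed sum of at most $2\Lambda$ indicators of added sets.

Property (i) is preserved. The enlarged family $\mathcal S_j$ has at most
$$Z_02^{dj}+\sum_{l\le j}Z_02^{dl}\cdot2h2^{d(j+1-l)}\le C_1\Lambda Z_02^{dj}$$
members, which is (ii). Finally, for $B\in\mathcal G$ we can write
$$\chi_B=\chi_{B_2}+\chi_A\chi_{B_1}-\chi_A\chi_{B_2}$$
with $A\in\mathcal F_k$ and $B_1,B_2\in\mathcal B(\mathcal F_1,\dots,\mathcal F_{k-1})$. Expanding gives at most $(1+4\Lambda)Z_0\le Z$ terms, which is (iii). ∎

Proof of Theorem 2. Put
$$\rho=q^{d^2},\qquad p=\rho^d,\qquad L=pq^{2d}.$$
Then $J=[\rho]^d\times[(d+1)L]$ and $N=\#J=(d+1)pL$. Take $\Lambda$, $Z$ and $\mathcal S_l$ from the Lemma.

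Let $H$ be chosen uniformly among the $L^{d+1}/p$ hyperplanes
$$y=c_0+c_1x_1+\dots+c_dx_d,\qquad c_0\in[L],\quad c_1,\dots,c_d\in[L/\rho],$$
and let $K=H\cap J$. We have $\#K=p$, and $\Pr(a\in K)\le1/L$ for every $a\in J$.

A $(d-1)$-dimensional flat in $H$ contains at most $p/\rho$ points of $J$. Indeed, it projects injectively onto a hyperplane of $\mathbb R^d$, and such a hyperplane contains at most $\rho^{d-1}$ points of $[\rho]^d$.

Let $\widetilde K$ be an independent copy of $K$. Since $L/\rho\ge q^{2d}$, the number of hyperplanes is $L(L/\rho)^d\ge\rho L$. If the two hyperplanes are distinct, then $\#(K\cap\widetilde K)\le p/\rho$. Therefore
$$\mathbb E\big(\#(K\cap\widetilde K)\big)^2\le\frac{p^2}{\rho L}+\frac p\rho\,\mathbb E\,\#(K\cap\widetilde K)\le\frac{2p^2}{\rho L}\le2p^2q^{-2d(d+1)}, \tag{7}$$
where the last step uses $\rho L=q^{d^3+d^2+2d}$.

*Step 1: the test function.* Fix $\kappa=\kappa(d)\ge4$ so large that $(d+1)/\kappa+\sqrt2\,\kappa^{-1/4}\le1/4$, and put
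$$\varepsilon=\kappa Zq^{-2d-2},\qquad M=2\kappa^{-1}q^{2d(d+1)}.$$
Let $V$ be the linear span of the functions $\chi_S$ with $S\in\mathcal S_l$ and $2^{-l}>\varepsilon$. By (ii), $\dim V\le2Z\varepsilon^{-d}\le M$. Denote by $P$ and $Q$ the orthogonal projections onto $V$ and $V^\perp$. Define
$$J_0=\{a\in J:\|P\chi_{\{a\}}\|_2^2\le\kappa M/N\},\qquad g=Q\chi_{K\cap J_0}.$$
Since $\sum_a\|P\chi_{\{a\}}\|_2^2=\dim V$, we have $\#(J\setminus J_0)\le N/\kappa$. Hence $\mathbb E\,\#(K\setminus J_0)\le(d+1)p/\kappa$.

Next we make a trace estimate in the spirit of [5]. Let $\Sigma$ be the matrix with entries $\mathbb E\,\chi_K(a)\chi_K(b)$, $a,b\in J$. Its squared Hilbert–Schmidt norm is the left side of (7), and that of $P$ is $\dim V$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|P\chi_K\|_2^2=\operatorname{tr}(P\Sigma)\le\big(2Mp^2q^{-2d(d+1)}\big)^{1/2}=2p\kappa^{-1/2}.$$
Now
$$\langle\chi_K,g\rangle=\langle\chi_K-P\chi_K,\chi_{K\cap J_0}\rangle\ge p-Y,$$
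where $Y=\#(K\setminus J_0)+\sqrt p\,\|P\chi_K\|_2$. By the choice of $\kappa$ we have $\mathbb EY\le p/4$. Markov's inequality gives
$$\Pr\big(\langle\chi_K,g\rangle\ge p/2\big)\ge1/2. \tag{8}$$

*Step 2: the small sets.* Let $S\in\mathcal S_l$ with $\sigma=2^{-l}\le\varepsilon$, and put $f_S=Q\chi_S$. Then $\|f_S\|_2^2\le\sigma N$. For $a\in J_0$,
$$|f_S(a)|\le1+\|P\chi_{\{a\}}\|_2\|\chi_S\|_2\le1+\sqrt{\kappa M\varepsilon}=1+\sqrt{2\kappa Z}\,\frac\rho q\le\kappa Z\frac\rho q, \tag{9}$$
because $\kappa Z\ge4$ and $\rho\ge q$. For $j=0,1,\dots$ let
$$U_{S,j}=\{a\in J_0:2^j/q<|f_S(a)|\le2^{j+1}/q\}.$$
Its cardinality $u$ is at most $\sigma Nq^24^{-j}$. Suppose that $u\ne0$. Then $4^j\le Nq^2\le N^2$, so $j<\Lambda$. Also $2^j<\kappa Z\rho$ by (9).

With $\beta$ and $C_0$ from (D), put
$$C_2=C_0(d+1)^{d+1},\qquad R=\max(8C_2,\kappa/\beta)\,Z\Lambda^2,\qquad t=Rp2^{-j}.$$
Then $\beta t\ge\kappa Zp2^{-j}>p/\rho\ge1$. Thus each of our hyperplanes which contains at least $t$ points of $U_{S,j}$ satisfies the condition on flats in (D). Moreover,
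$$\frac ut\le\frac{(d+1)\sigma Lq^22^{-j}}R.$$
Consequently,
$$\begin{aligned}
\Pr\big(\#(K\cap U_{S,j})\ge t\big)&\le\frac{C_0\,p}{L^{d+1}}\bigg(\frac1t\Big(\frac ut\Big)^{d+1}+\Big(\frac ut\Big)^d\bigg)\\
&\le C_2\sigma^d\bigg(\frac{\sigma q^{2d+2}}{R^{d+2}}+\frac{pq^{2d}}{LR^d}\bigg)\le\frac{2C_2\sigma^d}R.
\end{aligned}$$
In the last step we used $\sigma q^{2d+2}\le\kappa Z\le R$ and $pq^{2d}=L$.

There are at most $\Lambda$ values of $l$. For each of them there are at most $Z\sigma^{-d}$ sets $S$, and for each $S$ at most $\Lambda$ values of $j$ with $U_{S,j}\neq\emptyset$. So all these probabilities add up to at most $2C_2Z\Lambda^2/R\le1/4$.

*Step 3: conclusion.* By (8) and Step 2 we can fix $H$ such that $\langle\chi_K,g\rangle\ge p/2$ and $\#(K\cap U_{S,j})<Rp2^{-j}$ for all $S$ and $j$ considered in Step 2. For these $S$,
$$|\langle\chi_S,g\rangle|=\Big|\sum_{a\in K\cap J_0}f_S(a)\Big|\le\frac pq+\sum_{j=0}^{\Lambda-1}Rp2^{-j}\,\frac{2^{j+1}}q\le\frac{3\Lambda Rp}q.$$
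For the remaining $S\in\bigcup_l\mathcal S_l$ we have $\chi_S\in V$, so $\langle\chi_S,g\rangle=0$. By (iii),
$$|\langle\chi_{B\cap J},g\rangle|\le 3Z\Lambda Rp/q\qquad\text{for every }B\in\mathcal G.$$
Now (1) gives $\|\chi_K\|_{\mathcal G}\ge q/(6Z\Lambda R)$. The denominator equals $(C_1\Lambda)^{2k}\Lambda^3$ times a constant depending only on $d$, and $\Lambda$ is at most such a constant times $\log q$. This proves the theorem. ∎

Remark. We do not know the best exponent of $N$ for any $d$. For lines and a fixed $k\ge2$ it lies between $1/4$ and $1/2$. The lower bound is Theorem 2. For the upper bound, by [6] any $N$ points of the plane can be ordered so that every line meets them in a union of $O(\sqrt N)$ intervals, and the intervals of an ordering form a 2-chain.
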